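# Components of the Stabilizing Set in Decentralized Linear Quadratic Control: A Real-Axis Principle for Controllers with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy optimization method that moves continuously through stabilizing controllers cannot leave the connected component in which it starts, and static decentralized gains may form exponentially many components. This paper determines what remains of this obstacle when every agent may use a linear time-invariant controller with arbitrarily long memory. For every decentrally stabilizable plant and any number of agents, we prove that the components are in bijection with homotopy classes of curves in a product of real Grassmannians. The constraints on these curves involve the plant only at real unstable frequencies. The same classes describe what can be reached by retuning one agent at a time. For two agents the components form $\mathbb Z^r$ or $(\mathbb Z/2)^r$, where $r$ counts the real unstable blocking zeros of the cross channels. A network of scalar subsystems has one component or infinitely many, and we give an exact test. With scalar agents, infinitely many components occur on an open set of plants. The best cost in the component of the zero controller can exceed that of a static controller by an arbitrary factor. Lastly, for strongly connected plants, joint updates by two neighboring agents reach every component.

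## 1 Introduction

Policy optimization tunes a controller directly from observed costs. Li, Tang, Zhang and Li [1] brought this approach to decentralized linear quadratic (LQ) control, where each agent sees part of the state, receives a local cost, and communicates only with its neighbors. Their algorithm ZODPO keeps its iterates stabilizing with high probability and finds an approximate stationary point from polynomially many samples. As they observe, it is confined to the component of the stabilizing set that contains the initial gain. They leave two directions open: exploring the other components, and using controllers that depend on past observations.

The two directions are linked. For a single agent, static output-feedback gains can form a disconnected set, while dynamic controllers form a connected one by the Youla parametrization. One may therefore hope that disconnection in decentralized control is also an artifact of static gains. Here we ask exactly which stabilizing decentralized controllers can be reached from a given one, without loss of stability, when agents may add as much local memory as they like.

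The hope already fails for

$$
y(t+1)=\begin{bmatrix}0&0\\4&0\end{bmatrix}y(t)+\begin{bmatrix}2&2\\-6&-2\end{bmatrix}u(t),\tag{1}
$$

where agent $i$ observes $y_i$ and chooses $u_i$. Both $u=0$ and $u=y$ bring the state to zero in two steps. We will see that no path of stabilizing decentralized linear time-invariant controllers, of any order, joins them.

### 1.1 Our contributions

Our main result, Theorem 1, classifies the components for every plant. Two stabilizing controllers lie in the same component if and only if they can be joined while avoiding *real* unstable closed-loop eigenvalues. Non-real unstable eigenvalues met along the way can always be removed, with an explicit amount of extra memory. This reduces the problem to the homotopy of continuous curves over an interval. Every homotopy class contains a stabilizing controller.

We then compute the answer for all two-agent plants (Theorem 2) and decide connectivity for networks of scalar subsystems (Theorem 3). We show that disconnection is robust for any number $N\ge2$ of scalar agents. In contrast, when observations do not overlap, one agent with two inputs and two measurements makes almost every stabilizing set connected (Theorem 4).

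For learning, the classification shows that continuous updates and arbitrarily large single-agent updates have exactly the same reach. The resulting loss in LQ cost can be arbitrarily large (Theorem 6). Two neighbors acting together remove the obstruction for every strongly connected plant (Theorem 5).

### 1.2 Related work

a) *Static decentralized gains:* Feng and Lavaei [2] proved that the stabilizing set can have exponentially many components. Bu, Mesbahi and Mesbahi [3] gave discrete-time examples, and Lee [4] uses such topology to rule out convex reformulations. These examples concern static gains and do not show which components merge when memory is added.

b) *Centralized dynamic controllers:* Zheng, Tang and Li [5] showed that full-order strictly proper stabilizing controllers form at most two components, and that proper ones form a connected set. Hu and Zheng [6] treated robustness constraints, and Zheng and Tang [7] excluded spurious local minima in full-order LQG. The connectivity proofs use a convexifying change of variables that is unavailable for general decentralized problems.

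c) *Decentralized stabilization:* Wang and Davison [8] characterized when a stabilizing controller exists. Corfmat and Morse [9] introduced the idea that generic local feedback lets one agent stabilize a strongly connected plant. See [10, 11] for algebraic descriptions of the solutions and further genericity results. We use this idea in the proofs of Theorems 1 and 5. We know of no earlier classification of the components of the solution set.

d) *Real-axis invariants:* Parity conditions on real poles and zeros decide strong stabilizability [12] and enter its decentralized version [13]. Real-axis conditions do not suffice for simultaneous stabilization of three plants [14], so a principle like ours is not automatic. Our integer invariants are relatives of the Cauchy index, which labels the components of rational functions of a fixed degree [15]. Viewing a controller as a curve in a Grassmannian goes back to Martin and Hermann [16], and is used for decentralized pole placement in [17]. Theorem 1 has the form of an Oka principle [18], although our proof does not use that theory.

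*Notations:* We write $\mathbb D=\{z\in\mathbb C:|z|\le1\}$ and $\mathbb I=[-1,1]$. The variable $z$ denotes the unit **delay**, so an eigenvalue $\lambda$ corresponds to $z=1/\lambda$ and $\mathbb D$ is the unstable region. We use standard facts on semialgebraic sets [19]. Projection and closure do not increase dimension, dimensions add along fibers of constant dimension, and deleting a closed set of codimension at least two leaves a connected open set connected.

## 2 Problem Formulation

Consider $N$ agents acting on the system

$$
x(t+1)=Ax(t)+\sum_{i=1}^N B_iu_i(t)+w(t),\qquad y_i(t)=C_ix(t),
$$

where $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{p_i}$, and the $w(t)$ are i.i.d. $\mathcal N(0,\Sigma_w)$. Let $B$ and $C$ collect the $B_i$ and $C_i$, and let $m=\sum_i m_i$. The transfer matrix is $P(z)=zC(I-zA)^{-1}B$, with blocks $P_{ij}$. Agent $i$ is *scalar* if $m_i=p_i=1$. As in [1], the objective $J$ is the long-run expected average of $\frac1N\sum_i c_i$, where $c_i=x^\top Q_ix+u^\top R_iu$.

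A *policy* $\mathsf K$ with memory $h$ has the form

$$
u_i(t)=\sum_{s=0}^hK_{i,s}\,y_i(t-s)+\sum_{s=1}^hH_{i,s}\,u_i(t-s),\qquad i=1,\dots,N .
$$

Static policies are the case $h=0$. Every causal rational local controller has such a representation, given by a left coprime fraction. Put

$$
K_i(z)=\sum_sK_{i,s}z^s,\qquad D_i(z)=I-\sum_sH_{i,s}z^s,\qquad M_i=[\,-K_i\ \ D_i\,].
$$

Let $K$ and $D$ be the corresponding block-diagonal matrices, write $M=(M_i)_{i=1}^N$, and define

$$
f(z,M)=\det\begin{bmatrix}I-zA&-zB\\-KC&D\end{bmatrix},\qquad \chi(z)=f(z,M(z)).\tag{2}
$$

Then $\chi(0)=1$, and the zeros of $\chi$ are the reciprocals of the nonzero closed-loop eigenvalues. Let $\mathcal P_h$ be the Euclidean space of policies with memory $h$. It has the open subsets

$$
\mathcal S_h=\{\mathsf K:\chi\text{ has no zero in }\mathbb D\},\qquad
\mathcal R_h=\{\mathsf K:\chi\text{ has no zero in }\mathbb I\}.
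$$

Thus $\mathcal S_h$ is the stabilizing set, whereas policies in $\mathcal R_h$ may have non-real unstable eigenvalues.

We regard $\mathcal P_h$ as a subspace of $\mathcal P_{h+1}$ and put $\mathcal S=\bigcup_h\mathcal S_h$. Two policies are in the same *component* of $\mathcal S$ if a continuous path in some $\mathcal S_h$ joins them.

**Assumption 1.** The set $\mathcal S$ is nonempty.

This is our only standing assumption. It is weaker than the static stabilizability assumed in [1].

## 3 Real Profiles

At a fixed real $z$, the equation $M_i(z)(y_i,u_i)=0$ is a linear relation between the signals of agent $i$. Our invariant records how these relations vary with $z\in\mathbb I$.

Let $G_i$ be the Grassmannian of $p_i$-dimensional subspaces of $\mathbb R^{p_i}\times\mathbb R^{m_i}$. For a scalar agent, $G_i$ is a circle, consisting of all real gains and the infinite gain $\{y_i=0\}$. For $z\in\mathbb I$, let $X_z$ be the set of tuples $(L_1,\dots,L_N)\in\prod_iG_i$ for which

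$$
x=z(Ax+Bu),\qquad (C_ix,u_i)\in L_i\quad(i=1,\dots,N)\tag{3}
$$

has only the zero solution. We call the first equation in (3) the *plant equation*. If $L_i=\ker M_i$, then $L\in X_z$ is equivalent to $f(z,M)\ne0$. In particular, $\{(z,L):L\in X_z\}$ is open.

An *admissible profile* is a continuous map $L:\mathbb I\to\prod_iG_i$ with $L(z)\in X_z$ for all $z$. Homotopies are always taken through admissible profiles, and the endpoints are free to move. A policy in $\mathcal R_h$ has the admissible profile $L_i(z)=\ker M_i(z)$, because $\chi(z)\neq0$ forces $M_i(z)$ to have full row rank.

## 4 Theoretical Analysis

We first state the classification and then its explicit consequences.

**Theorem 1 (Main result).**

1. *For $\mathsf K,\mathsf K'\in\mathcal S$ the following are equivalent.*
   - *(i) They lie in the same component of $\mathcal S$.*
   - *(ii) They are joined by a finite chain in $\mathcal S$ in which each step changes the policy of only one agent.*
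   - *(iii) They are joined by a path in some $\mathcal R_h$.*
   - *(iv) Their profiles are homotopic.*
2. *Every admissible profile is homotopic to the profile of a stabilizing policy. Hence the components of $\mathcal S$ are in bijection with the homotopy classes of admissible profiles.*
3. *If (iii) holds with $h\ge2$, then $\mathsf K$ and $\mathsf K'$ are joined by a path in $\mathcal S_{n+mh}$.*

The proof is in Section 5. Three comments explain the reach of the theorem.

- **Learning algorithms.** On the event analyzed in [1], consecutive iterates of ZODPO are joined by stabilizing segments. Any method with this property stays in one component, even if it enlarges the memory as it runs. By (ii), so does any scheme in which the agents take turns choosing a stabilizing best response.
- **Parametrization.** State-space controllers give no further freedom. A path of stabilizing state-space controllers can be cut into single-agent changes, as in Section 5.6, and (ii) applies to their coprime fractions.
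- **Scope.** The theorem concerns linear time-invariant policies, each of which is stabilizing. It does not restrict time-varying policies, and it does not exclude local minima inside a component.

For two agents and $\{i,j\}=\{1,2\}$, define

$$
\rho_{ij}(z)=\operatorname{rank}\begin{bmatrix}I-zA&-zB_j\\C_i&0\end{bmatrix}-n,\qquad
Z=\{z\in\mathbb I:\rho_{12}(z)\rho_{21}(z)=0\}.
$$

Where $I-zA$ is invertible, $\rho_{ij}(z)=\operatorname{rank}P_{ij}(z)$. So $Z$ consists of the points at which a cross channel is blocked. It contains $0$, and it is either finite or all of $\mathbb I$.

**Theorem 2 (Two agents).** *Let $N=2$. If $Z=\mathbb I$, then $\mathcal S$ has one component. Otherwise put $r=|Z|-1$. The components are in bijection with $\mathbb Z^r$ if $\max_{\mathbb I}\rho_{12}=\max_{\mathbb I}\rho_{21}=1$, and with $(\mathbb Z/2)^r$ in all other cases.*

Next consider a network of subsystems with $m_i=p_i$:

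$$
x_i(t+1)=\bar A_ix_i(t)+\bar B_i\Big(u_i(t)+\sum_{j\ne i}\Gamma_{ij}y_j(t)\Big)+w_i(t),\qquad y_i=\bar C_ix_i .\tag{4}
$$

Draw an edge $j\to i$ when $j\ne i$ and $\Gamma_{ij}\ne0$. We say that node $i$ has a *real unstable zero* if $\begin{bmatrix}I-z\bar A_i&-z\bar B_i\\\bar C_i&0\end{bmatrix}$ is singular for some $z\in\mathbb I\setminus\{0\}$.

**Theorem 3 (Networks).**

1. *If no node on a directed cycle has a real unstable zero, then $\mathcal S$ has one component.*
2. *Suppose all nodes are scalar with nonzero transfer functions. If some node on a directed cycle has a real unstable zero, then $\mathcal S$ has infinitely many components.*

**Theorem 4 (Generic plants).** *Let $N\ge2$.*

1. *Fix $C$ of full row rank, and suppose some agent has $m_i\ge2$ and $p_i\ge2$. Then $\mathcal S$ has exactly one component for almost every $(A,B)$.*
2. *Let all agents be scalar, let $n=3N$, and let agent $i$ observe the $i$-th state coordinate. There is a nonempty open set of pairs $(A,B)$, with $A$ stable, for which $\mathcal S$ has infinitely many components.*

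The last result of this section shows how much coordination is needed to leave a component. A plant is *strongly connected* if the digraph with an edge $j\to i$ whenever $P_{ij}\not\equiv0$ is strongly connected.

**Theorem 5 (Two neighbors suffice).** *Let the plant be strongly connected, and let $\mathcal G$ be any connected undirected graph on the agents. Any two policies in $\mathcal S_h$, $h\ge2$, are joined by a chain of at most $4N$ steps in $\mathcal S_{n+mh}$. Each step changes one agent, or two agents adjacent in $\mathcal G$.*

Theorems 2–5 are proved in Appendices B–E.

## 5 Proof of Theorem 1

*Proof Outline.* The argument has six parts.

(a) Factor the determinant (2), and select one controller row in each factor.

(b) Bound the set of values of the other rows for which a selected row cannot move some mode.

(c) Show that, outside this set, the stabilizing choices of the selected rows form a nonempty connected set.

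(d) Turn paths in $\mathcal R_h$ into stabilizing paths.

(e) Show that changing one agent does not change the homotopy class.

(f) Approximate homotopies of profiles by paths of policies.

*Remark 1.* The argument of [9] produces a dense set of good local gains, and such a set can be disconnected. The additional point here is a dimension count. With two steps of memory, losing control of a non-real mode has codimension two, so a path can avoid it. Losing control of a real mode can have codimension one.

### 5.1 Factoring the Closed-Loop Determinant

Treat $z$ and all entries of $M_1,\dots,M_N$ as independent variables. These matrices have $m$ rows in total.

**Lemma 1.** *There are distinct rows $r_1,\dots,r_k$ among these $m$ rows, and a factorization over $\mathbb R$,*

$$
f=f_0(z)\prod_{\alpha=1}^k\big(r_\alpha\, g_\alpha(z,\omega)\big).\tag{5}
$$

*Here $\omega$ lists the $d$ entries of the unselected rows, and each $g_\alpha$ is a column of polynomials. The following properties hold.*

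1. *$f_0$ has no zero in $\mathbb D$, and $r_\alpha g_\alpha=1$ whenever $z=0$ and $D=I$.*
2. *$g_\alpha$ has degree at most $n$ in $z$ and at most $m-1$ in $\omega$.*
3. *$V_\alpha=\{(z,\omega)\in\mathbb C^{1+d}:g_\alpha(z,\omega)=0\}$ has complex dimension at most $d-1$.*

*Moreover, $X_z$ is path-connected for every $z\in\mathbb I$.*

*Proof.* The nonzero polynomial $f$ is homogeneous of degree one in each row. Each of its irreducible factors is therefore homogeneous in each row, and every row occurs in exactly one factor, with degree one. Collect in $f_0$ the factors that contain no row. From each other factor select any one of its rows. This gives (5).

On the affine space $\{z=0,\ D=I\}$ we have $f=1$. Each factor is thus a nonzero constant there, and we normalize it to be $1$. The polynomial $f_0$ divides $\chi$ for every policy, so Assumption 1 gives property 1. Property 2 follows from the degrees of $f$.

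By irreducibility, the entries of $g_\alpha$ have no nonconstant common factor over $\mathbb R$. They have none over $\mathbb C$ either, since their greatest common divisor is invariant under conjugation up to a scalar. Hence $V_\alpha$ contains no hypersurface, which is property 3.

For the last claim, fix $z\in\mathbb I$. The polynomial $f(z,\cdot)$ is nonzero by Assumption 1. Factor it in the same way, as a constant times $\prod_\beta r_\beta\tilde g_\beta$. The real values of the unselected rows at which some $\tilde g_\beta$ vanishes have codimension at least two, so their complement is connected. Over this complement, the conditions $r_\beta\tilde g_\beta>0$ define a product of half-spaces. These conditions therefore define a connected open set of matrices $M$. Changing the sign of a row does not change the kernels, so this set maps onto $X_z$. ∎

### 5.2 Bounding the Exceptional Sets

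Fix $h\ge2$. Let $\mathcal W$ be the affine space of unselected rows $\omega(\cdot)$ of policies in $\mathcal P_h$. Let $\mathcal E_c$ be the closure of the set of $\omega\in\mathcal W$ such that $g_\alpha(z,\omega(z))=0$ for some $\alpha$ and some non-real $z$. Define $\mathcal E_r$ in the same way with real $z$.

**Lemma 2.** *The semialgebraic sets $\mathcal E_c$ and $\mathcal E_r$ have codimension at least two and at least one, respectively.*

*Proof.* If $d=0$, both sets are empty. Otherwise, note that the coefficients of $z$ and $z^2$ in $\omega$ are unconstrained. For non-real $z$, the numbers $z$ and $z^2$ span $\mathbb C$ over $\mathbb R$. The evaluation $\omega\mapsto\omega(z)$ is then a real affine surjection onto $\mathbb C^d$, with fibers of dimension $\dim\mathcal W-2d$. By Lemma 1, the pairs $(z,\omega)$ with $z\notin\mathbb R$ and $(z,\omega(z))\in V_\alpha$ form a set of real dimension at most

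$$
2(d-1)+\dim\mathcal W-2d=\dim\mathcal W-2 .
$$

For real $z\ne0$, evaluation is onto $\mathbb R^d$, and the real points of $V_\alpha$ have dimension at most $d-1$. The same count gives $\dim\mathcal W-1$. At $z=0$, the vector $g_\alpha(0,\omega(0))$ is nonzero by property 1. Projecting to $\mathcal W$ and taking closures proves the lemma. ∎

### 5.3 Redesigning a Selected Row

**Lemma 3.** *Let $g$ be a column of real polynomials of degree at most $\ell$, where $\ell\geq1$, with $g(z)\ne0$ on $\mathbb D$. Let $\mathcal A$ be a nonempty affine set of real rows $a$ satisfying $a\,g(0)=1$. Then*

$$
\{r:\ \deg r\le\ell,\ \ r(0)\in\mathcal A,\ \ rg\text{ has no zero in }\mathbb D\}
$$

*is nonempty and path-connected.*

*Proof.* Divide $g$ by the greatest common divisor of its entries, normalized to equal $1$ at $0$. This divisor has no zero in $\mathbb D$, so the set is unchanged. We may thus assume that the entries are coprime and that the entry $g_1$ has the largest degree $e\le\ell$.

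We claim that $r\mapsto rg$ maps the affine space $\{\deg r\le\ell,\ r(0)\in\mathcal A\}$ onto $\{q:\deg q\le\ell+e,\ q(0)=1\}$. Given $q$, fix $a\in\mathcal A$ and use Bézout's identity to write

$$
(q-ag)/z=\sum_j\sigma_jg_j .
$$

For $j\ge2$, reduce $\sigma_j$ modulo $g_1$ and absorb the quotients in $\sigma_1$. Then $\deg\sigma_j\le e-1$ for $j\geq 2$. Consequently $\deg(\sigma_1g_1)\le\ell+e-1$, so $\deg\sigma_1\le\ell-1$. The row $r=a+z\sigma$ proves the claim.

The polynomials $q$ in the target space with no zero in $\mathbb D$ are joined to $1$ by $q(sz)$, $s\in[0,1]$. The preimage of a nonempty path-connected set under an affine surjection is nonempty and path-connected. ∎

### 5.4 Removing Non-Real Instabilities

**Lemma 4.** *Let $h\ge2$ and $\ell=n+mh$, and let $\Omega$ be a component of $\mathcal R_h$.*

1. *Any two stabilizing policies in $\Omega$ are joined by a path in $\mathcal S_\ell$.*
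2. *Every policy in $\Omega$ is joined in $\mathcal R_\ell$ to a stabilizing policy.*

*Proof.* Let $O\subseteq\mathcal W$ be the projection of $\Omega$. It is open and connected. By Lemma 2, $O'=O\setminus\mathcal E_c$ is open, connected and dense in $O$.

Let $\omega\in O'$. The columns $g_\alpha(z,\omega(z))$ do not vanish at non-real $z$. They do not vanish on $\mathbb I$ either, because $\omega$ extends to a policy in $\mathcal R_h$. Their degrees are at most $\ell$.

Consider the affine space of policies whose unselected rows lie in $\mathcal W$ and whose selected rows have degree at most $\ell$. Let $\Sigma$ be its open subset of stabilizing policies with $\omega\in O$, and let $\Sigma'$ be the part with $\omega\in O'$. By (5), each fiber of $\Sigma'\to O'$ is a product of sets of the kind in Lemma 3. This projection is therefore open and surjective with connected fibers, so $\Sigma'$ is connected. Since $\Sigma'$ is dense in the open set $\Sigma$, the latter is connected and hence path-connected. It contains $\Omega\cap\mathcal S_h$, which proves Statement 1.

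For Statement 2, take a policy in $\Omega$ with $\omega\in O'$, and a policy in $\Sigma'$ with the same $\omega$. For both, each factor $r_\alpha g_\alpha$ equals $1$ at $0$ and has no zero in $\mathbb I$, so it is positive on $\mathbb I$. These factors vary affinely along the segment between the two policies. The segment therefore lies in $\mathcal R_\ell$. ∎

### 5.5 Eliminating One Agent

Let $U_z$ be the projection of $X_z$ to $\prod_{i<N}G_i$, and let $U=\{(z,L'):L'\in U_z\}$. The set $U$ is open, and each $U_z$ is path-connected. A *reduced profile* is a continuous map $z\mapsto L'(z)\in U_z$. Any agent can play the role of agent $N$.

**Lemma 5.** *A tuple $L'$ lies in $U_z$ if and only if the solutions of the plant equation and the first $N-1$ constraints in (3) form an $m_N$-dimensional space on which $(x,u)\mapsto(C_Nx,u_N)$ is injective. Forgetting $L_N$ gives a bijection between homotopy classes of admissible profiles and homotopy classes of reduced profiles.*

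*Proof.* Both conditions are necessary for the square system (3) to be nonsingular. When they hold, let $T(z,L')$ be the image of the solution space. Then $L_N$ completes $L'$ to a point of $X_z$ exactly when it is a complement of $T$.

The subspace $T$ varies continuously on $U$. Hence the choice $L_N=T^\perp$ lifts every reduced profile and every homotopy. Any other complement is the graph of a linear map $T^\perp\to T$. Scaling this map to zero deforms any lift to the chosen one. ∎

### 5.6 Proving the Statements of Theorem 1

*(i)⇒(ii).* A path in the open set $\mathcal S_h$ is compact. Subdivide it so finely that every policy obtained by mixing the local policies of two consecutive points lies in $\mathcal S_h$. Between consecutive points, change the agents one at a time.

*(ii)⇒(iv).* Two policies that differ in one agent have the same reduced profile when that agent is eliminated. Apply Lemma 5.

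*(iv)⇒(iii).* Consider the affine Banach space of continuous tuples $M(\cdot)$ on $\mathbb I$ with $D(0)=I$. Let $\widetilde{\mathcal R}$ be the open subset on which $f(z,M(z))$ has no zero in $\mathbb I$. Its polynomial elements form $\bigcup_h\mathcal R_h$. They are dense by the Weierstrass theorem, after a small correction of the constant term.

Let $L(z,t)$ be a homotopy between the two profiles. Vector bundles over a square are trivial, so $L_i(z,t)=\ker M_i(z,t)$ for continuous matrices of full row rank. Since $f(0,M)=\det D$, each $D_i(0,t)$ is invertible. Multiplying $M_i(z,t)$ on the left by $D_i(0,t)^{-1}$ gives a path in $\widetilde{\mathcal R}$.

Each end of this path differs from the corresponding policy by continuous invertible left factors $W_i(z)$ with $W_i(0)=I$. The deformation $W_i(sz)$ removes these factors. So $\mathsf K$ and $\mathsf K'$ are joined in $\widetilde{\mathcal R}$. Approximate this path by a polygonal path with polynomial vertices and the same ends. The result lies in some $\mathcal R_h$.

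*(iii)⇒(i) and Statement 3.* These follow from the first statement of Lemma 4.

*Statement 2.* Lift the given profile to $\widetilde{\mathcal R}$ as above. Move along a short segment to a polynomial element, and apply the second statement of Lemma 4. ∎

## 6 Case Studies

We examine one class of systems in which memory removes the obstruction, and one in which the obstruction is costly.

### 6.1 Multi-Zone Buildings

In the HVAC model of [1], each agent measures and directly actuates its own temperature. The constant and external terms of that model do not affect stability. For such systems Theorem 1 gives a linear bound on the memory.

**Proposition 1.** *Suppose $C=I$, and $B$ is block diagonal with invertible blocks of size $m_i=p_i$. For every $A$, any two static stabilizing policies are joined by a path in $\mathcal S_{3n}$.*

*Proof.* For a static gain $K_0$ and $\tau\geq 0$, the policy $u(t)=K_0x(t)-\tau B^{-1}x(t-1)$ has

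$$
\chi(z)=\det\big((1+\tau z^2)I-z(A+BK_0)\big).
$$

A zero $z\in\mathbb I$ would make $1/z+\tau z$ an eigenvalue of $A+BK_0$. This number has modulus at least $\max\{1,2\sqrt\tau\}$. Starting at the first gain, raise $\tau$ from $0$ to a large value, move linearly to the second gain, and lower $\tau$ to $0$. This path lies in $\mathcal R_2$. Apply Statement 3 of Theorem 1 with $m=n$. ∎

This path adapts a spectral shift used for continuous-time static gains by Feng and Lavaei (see [3, Lemma 3.10]). In discrete time, some memory is necessary: diagonal static gains can form two components even for $B=C=I_2$ [4, Appendix I.4]. Copies of that example give $2^{N/2}$ static components, and Proposition 1 merges them all.

### 6.2 The Cost of Starting in the Wrong Component

**Theorem 6.** *For every even $N$ and every $\epsilon>0$, there is an LQ problem with $N$ scalar agents, satisfying all the assumptions of [1], with the following properties.*

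1. *At least $2^{N/2}$ components of $\mathcal S$ contain static policies.*
2. *The zero policy is stabilizing, and every policy in its component has $J>1/100$.*
3. *Some static policy has $J<20\epsilon$.*

*Proof.* We construct the case $N=2$. The general case consists of $N/2$ independent copies, for which $\mathcal S$ is a product and $J$ is an average.

Let $A_0$ and $B_0$ be the matrices in (1), and consider

$$
y(t+1)=A_0y(t)+B_0u(t)+w(t),\qquad s(t+1)=\tfrac12s(t)+u(t)-y(t)+w'(t).
$$

The noises are independent, with covariances $I_2$ and $\epsilon I_2$. Agent $i$ observes $y_i$ and has the cost $c_i=s_i^2+\epsilon(y_i^2+u_i^2)$. The noise covariance and the averaged cost matrices are positive definite. Put

$$
e=u-y,\qquad F=A_0+B_0=\begin{bmatrix}2&2\\-2&-2\end{bmatrix},
$$

so that $F^2=0$. With input $e$, the system is the parallel connection of the controllable pairs $(F,B_0)$ and $(I/2,I)$. Their spectra are disjoint, so the system is controllable.

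Both $u=0$ and $u=y$ are stabilizing. Under $u=y$, the stationary second moments are $\mathbb E\|y\|^2=2+\|F\|_F^2=18$ and $\mathbb E\|s\|^2=8\epsilon/3$. Hence $J=58\epsilon/3$, which proves Statement 3.

For any policy, put $\chi_i=D_i-P_{ii}K_i$. Direct computation gives

$$
P(z)=\begin{bmatrix}2z&2z\\8z^2-6z&8z^2-2z\end{bmatrix},\qquad
\chi=(1-z/2)^2\,(\chi_1\chi_2-K_1K_2P_{12}P_{21}).
$$

Since $P_{21}(3/4)=0$, every stabilizing policy has $\chi_1(3/4)\ne0$. The sign of this number is therefore constant on components. The number equals $1$ for $u=0$ and $-1/2$ for $u=y$. This proves Statement 1, and the same computation proves the claim about (1).

For Statement 2, take a stabilizing policy. Let $zY(z)$ and $zE(z)$ be its closed-loop transfer functions from $w_1$ to $y$ and to $e$. Then $Y=(I+zF)\big((1,0)^\top+zB_0E\big)$, so

$$
Y_1=1+2z+z\big[(2-8z)E_1+2E_2\big],\qquad D_1(Y_1+E_1)=K_1Y_1 .
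$$

Suppose $\|E(z)\|<1/3$ on $[0,3/4]$. On that interval the bracket has modulus below $\sqrt{20}/3<2$, so $Y_1\ge1$. Hence $K_1=\kappa D_1$ with $\kappa=1+E_1/Y_1>2/3$. If $D_1$ vanished on the interval, so would $K_1$ and $\chi$. Thus $D_1>0$ there, and

$$
\chi_1(3/4)=D_1(3/4)\big(1-\tfrac32\kappa(3/4)\big)<0 .
$$

A policy in the component of zero must therefore have $\|E(z)\|\ge1/3$ for some $z\in[0,3/4]$. The Cauchy–Schwarz inequality gives

$$
\|E\|_{H_2}^2\ge(1-z^2)\|E(z)\|^2\ge\tfrac7{144}.
$$

The filter from $e$ to $s$ has gain at least $2/3$ on the unit circle, and $w_1$ is independent of the other noises. Hence $J\ge\frac12\cdot\frac49\cdot\frac7{144}>\frac1{100}$. ∎

## 7 Conclusions and Future Work

We classified the components of the decentralized stabilizing set under unlimited local memory. They are determined by the plant at real unstable frequencies, and they are exactly the sets reachable by single-agent updates. Memory connects the stabilizing set for networks whose nodes have no real unstable zeros. In general it leaves infinitely many components, and the choice of component can dominate the cost.

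Several questions remain. We do not know whether membership in the same component is decidable for general plants with three or more agents. Theorem 4 leaves open the generic behavior for the input and output dimensions between its two cases. The joint updates of Theorem 5 are constructed from the model, and it would be useful to learn them from local costs.

## Appendix A. Two Operations on Profiles

The following operations apply to both admissible and reduced profiles. They use only that the total space is open and that its fibers are path-connected (Lemma 1).

*Flattening.* Fix a profile $L$, a point $z_0\in\mathbb I$ and any $L^*\in X_{z_0}$. Choose a path $\gamma$ in $X_{z_0}$ from $L(z_0)$ to $L^*$. For a small neighborhood $\mathcal N$ of $z_0$, both $\gamma$ and $L(\mathcal N)$ lie in $X_z$ for every $z\in\mathcal N$. Pushing $L$ along $\gamma$ inside $\mathcal N$ gives a homotopic profile that equals $L^*$ near $z_0$.

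*Inserting a loop.* A loop in $X_{z_0}$ based at $L^*$ lies in $X_z$ for all nearby $z$. It can therefore be traversed in a short window of a flattened profile. Sliding this window across $z_0$ is a homotopy. If $z_0=\pm1$, sliding it off the interval is also a homotopy. Inserting a loop followed by its inverse does not change the class.

## Appendix B. Proof of Theorem 2

By Theorem 1 and Lemma 5, it suffices to classify reduced profiles $L_1(z)$.

*(a) Normal form.* Fix a stabilizing policy $M^0$ and put $\xi_i=M_i^0(z)(y_i,u_i)$. Complete $\xi_i$ to linear coordinates $(\eta_i,\xi_i)$ on $\mathbb R^{p_i}\times\mathbb R^{m_i}$ that depend continuously on $z\in\mathbb I$. Since $\chi(z)\ne0$, the solutions of the plant equation are parametrized by $\xi$. Thus $\eta=\Pi(z)\xi$ with $\Pi$ continuous. After replacing $\eta_i$ by $\eta_i-\Pi_{ii}\xi_i$, the plant equation reads

$$
\eta_1=\Pi_{12}\xi_2,\qquad\eta_2=\Pi_{21}\xi_1 .
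$$

The solutions with $(y_1,u_1)=0$ form a space of dimension $m_2-\rho_{12}$, and they correspond to $\ker\Pi_{12}$. Hence $\operatorname{rank}\Pi_{12}=\rho_{12}$. Likewise $\operatorname{rank}\Pi_{21}=\rho_{21}$.

*(b) The sets $U_z$.* Put $a=\rho_{12}(z)$ and $b=\rho_{21}(z)$. Split $\eta_1=(\eta',\eta'')$ and $\xi_1=(\xi',\xi'')$ so that $\operatorname{im}\Pi_{12}=\{\eta''=0\}$ and $\ker\Pi_{21}=\{\xi'=0\}$. Then $\eta'\in\mathbb R^a$ and $\xi'\in\mathbb R^b$. By Lemma 5, $L_1\in U_z$ if and only if

$$
L_1+\{\eta''=0\}=\mathbb R^{p_1+m_1},\qquad L_1\cap\{\eta_1=0,\ \xi'=0\}=0 .
$$

In the coordinates $((\eta',\xi'),\eta'',\xi'')$, these subspaces are exactly those of the form

$$
L_1=\{(\zeta+\alpha\eta'',\ \eta'',\ \beta\zeta+\gamma\eta''):\ \zeta\in\bar L,\ \eta''\in\mathbb R^{p_1-a}\}.
$$

Here $\bar L$ is an $a$-dimensional subspace of $\mathbb R^{a+b}$, the maps $\alpha,\beta,\gamma$ are linear, and $\alpha$ takes values in $\bar L^\perp$. This representation is unique. Scaling $\alpha,\beta,\gamma$ to zero retracts $U_z$ onto the Grassmannian of subspaces $\bar L$. There are three cases.

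- If $ab=0$, then $U_z$ is the convex set $\mathcal C$ of graphs of linear maps $\eta_1\mapsto\xi_1$.
- If $a=b=1$, then $\pi_1(U_z)=\mathbb Z$, measured by the winding of $\bar L$. A generator reverses the orientation of $L_1$.
- If $ab>1$, then $\pi_1(U_z)=\mathbb Z/2$, because the oriented Grassmannian is simply connected. A loop is nontrivial exactly when it reverses the orientation of $L_1$.

If $Z=\mathbb I$, convexity of $\mathcal C$ finishes the proof. Assume from now on that $Z$ is finite.

*(c) Invariants.* Consecutive points of $Z$ bound $r$ intervals. On each, $L_1(z)\in\mathcal C$ near both ends, and this holds uniformly along any homotopy.

If both maximal ranks are one, then $a=b=1$ inside the interval. The line $\bar L(z)$ avoids $\{\eta'=0\}$ near both ends. Its signed number of passages through that line is an invariant in $\mathbb Z$.

Otherwise, orient $L_1$ at the left end by projection to $\eta_1$, and transport this orientation to the right end. Comparing it with the projection there gives an invariant in $\mathbb Z/2$.

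*(d) Completeness.* Let $Z'\supseteq Z$ consist of $\pm1$ and the finitely many points at which a rank is not maximal. Flatten the profile to $\{\xi_1=0\}$ near each point of $Z'$. On each interval of $\mathbb I\setminus Z'$, the splittings in (b) can be chosen continuously. The profile is then a based loop in a fixed space, and its class is one element of $\mathbb Z$ or $\mathbb Z/2$. By inserting loops, these elements can be prescribed arbitrarily.

At a point $z_0\in Z'\setminus Z$, part (b) provides a loop in $U_{z_0}$ that generates the fundamental groups of the nearby fibers. Insert this loop together with its inverse, and slide one of the two across $z_0$. This transfers a unit between adjacent intervals, or discards it if $z_0=\pm1$.

We can thus clear the intervals outside $[\min Z,\max Z]$, and collect all units between consecutive points of $Z$ in one interval. The $r$ totals are the invariants of (c). They determine the class, and they take all values. ∎

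## Appendix C. Proof of Theorem 3

Suppose that no node has a zero at a given $z\ne0$. For each $y_i$, the equations

$$
x_i=z(\bar A_ix_i+\bar B_iv_i),\qquad \bar C_ix_i=y_i
$$

then have a unique solution $(x_i,v_i)$. Write $v_i=F_i(z)y_i$, with $F_i$ continuous. In the local coordinates $(y_i,s_i)$, where $s_i=F_i(z)y_i-u_i$, the plant equation becomes

$$
s_i=\sum_{j\ne i}\Gamma_{ij}y_j .\tag{6}
$$

This equation does not depend on $z$.

*Statement 1.* Ordering the strongly connected parts of the graph makes the matrix in (2) block triangular. So $\mathcal S$ is the product of the stabilizing sets of these parts. A part with one node has one component by Theorem 1(ii). We may therefore assume that no node has a real unstable zero.

By flattening, any two profiles can be made to agree on some interval $[-\delta,\delta]$. By (6), their restrictions to $[\delta,1]$ are paths in a fixed space with a common initial point. Both contract to that point. The same holds on $[-1,-\delta]$, so the profiles are homotopic.

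*Statement 2.* Let node $1$ have a zero $z_0\in\mathbb I\setminus\{0\}$, and let node $2$ lie on a cycle with it. At both $z=0$ and $z=z_0$, the plant equation has a nonzero solution with $y=0$ and $u_j=0$ for $j\ne1$. Every admissible profile therefore has $L_1\ne\{y_1=0\}$ at these two points. The signed number of passages of $L_1$ through $\{y_1=0\}$ between them is a homotopy invariant. We show that it takes infinitely many values.

Choose $z$ strictly between $0$ and $z_0$ at which no node has a zero. For $j\ge3$, take $L_j=\{y_j=t_js_j\}$ with $t_j$ small. Eliminating these nodes from (6) gives $(s_1,s_2)^\top=\hat\Gamma(y_1,y_2)^\top$.

The power series of $\hat\Gamma_{21}$ in $t$ is a sum over walks from $1$ to $2$ through nodes $j\geq3$. A shortest path contributes a nonzero monomial. No other walk gives the same monomial, since the nodes of a shortest path are ordered by their distance from node $1$. The same holds for $\hat\Gamma_{12}$, so $\hat\Gamma_{12}\hat\Gamma_{21}\ne0$ for generic small $t$. Define the local coordinates

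$$
\sigma_1=(s_1-\hat\Gamma_{11}y_1)/\hat\Gamma_{12},\qquad\sigma_2=(s_2-\hat\Gamma_{22}y_2)/\hat\Gamma_{21}.
$$

The remaining equations are $\sigma_1=y_2$ and $\sigma_2=y_1$. For $0\le\theta\le\pi$, take

$$
L_1=\{y_1\cos\theta=\sigma_1\sin\theta\},\qquad L_2=\{y_2\cos\theta=-\sigma_2\sin\theta\}.
$$

The resulting system in $(y_1,y_2)$ has determinant one. This is a loop in $X_z$ along which $L_1$ goes once around $G_1$. Inserting its powers gives infinitely many classes, and Theorem 1 completes the proof. ∎

## Appendix D. Proof of Theorem 4

*Statement 1.* Let $m_N,p_N\ge2$. For almost every $(A,B)$, the plant is controllable and observable from agent $N$, so Assumption 1 holds.

Fix $z\ne0$ and $L'\in\prod_{i<N}G_i$. Since $C$ has full row rank, the first $N-1$ constraints in (3) define a space $V$ of dimension $n+m_N$. Its subspace $V_0$ on which $(C_Nx,u_N)=0$ has dimension $n-p_N$. By Lemma 5, $L'\in U_z$ if and only if $[I-zA\ \ {-zB}]$ is surjective on $V$ and injective on $V_0$.

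As $(A,B)$ varies, this matrix ranges over all $n\times(n+m)$ matrices. Surjectivity fails in codimension $m_N+1\ge3$. Injectivity fails in codimension $p_N+1\ge3$, or never. Hence, for almost every $(A,B)$, the complement of $U$ has codimension at least three in $(\mathbb I\setminus\{0\})\times\prod_{i<N}G_i$.

Flatten two reduced profiles so that they agree on $[-\delta,\delta]$. On $[\delta,1]$ they are paths in $\prod_{i<N}G_i$ with a common initial point, so there is a homotopy $H(z,t)$ between them in that product. The map $(z,t)\mapsto(z,H(z,t))$ has a two-dimensional domain. By transversality, a small perturbation of $H$ avoids the complement of $U$, with the two paths and the initial point kept fixed. The interval $[-1,-\delta]$ is treated in the same way. Theorem 1 gives the claim.

*Statement 2.* Put $k=N-1$, and let $S$ be the cyclic shift $(Sv)_i=v_{i+1}$ on $\mathbb R^k$. Define

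$$
\mu(z)=(k-1)^2+\tfrac1{16}-(z-\tfrac12)^2,\qquad
P(z)=z\begin{bmatrix}S&b\\c^\top&0\end{bmatrix},
$$

where $c=(-1,\dots,-1,1)^\top$ and $b=S(-1,\dots,-1,\mu(z))^\top$. Writing $P=\sum_{j=1}^3P_jz^j$, we realize this plant by

$$
x^j(t+1)=x^{j+1}(t)+P_ju(t)\quad(j=1,2,3),\qquad x^4=0,\qquad y=x^1 .
$$

This realization is stable and has $3N$ states. Nearby pairs $(A,B)$ are stable, and their matrices $P(z)/z$ are uniformly close on $\mathbb I$. We keep the names $S,b,c$ for the perturbed blocks.

If $N=2$, the sign changes of $\mu$ persist and both cross channels remain nonzero. Theorem 2 then applies. Assume from now on that $k\ge2$.

For $z\in(0,1)$ and $\delta\in(0,\infty)^k$, take $L_i=\{y_i=z\delta_iu_i\}$ for $i\le k$. Put $\Delta=\operatorname{diag}(\delta)$ and

$$
a=\det(\Delta-S),\qquad \varphi=c^\top\operatorname{adj}(\Delta-S)\,e_1,\qquad\psi=e_1^\top\operatorname{adj}(\Delta-S)\,b ,
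$$

where $e_1$ is the first coordinate vector. The plant equation and these constraints reduce to $(\Delta-S)u'=b\,u_N$, with $u'=(u_1,\dots,u_k)$. By Lemma 5, points with $a\ne0$ lie in $U$. Suppose $a=0$ and $\operatorname{adj}(\Delta-S)_{11}\ne0$. Then the first column and first row of the adjugate span the right and left kernels of $\Delta-S$. In this case the point lies in $U$ exactly when $\varphi\psi\ne0$.

For the unperturbed plant, $a=\prod_i\delta_i-1$, and every entry of the adjugate is a positive monomial in $\delta$. Parametrize $\{a=0\}$ by $\delta_i=v_{i+1}/v_i$, with $v>0$ and $v_k=1$. The right kernel is spanned by $v$, and the left kernel by $(1/v_{i+1})_i$. So $\varphi$ and $\psi$ are positive multiples of

$$
1-\sum_{i<k}v_i\qquad\text{and}\qquad\mu(z)-\sum_{i<k}\frac1{v_i}.
$$

Let $\Lambda=\{a=0,\ \varphi\ge0,\ \psi\ge0\}$. On $\Lambda$ we have $1/\mu(z)\le v_i\le1$ for $i<k$. The Cauchy–Schwarz inequality gives $\sum_{i<k}1/v_i\ge(k-1)^2$, so $|z-\frac12|\le\frac14$. Thus $\Lambda$ is compact. Choose a relatively compact open neighborhood $O$ of it in $(0,1)\times(0,\infty)^k$.

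For every sufficiently close plant, the three conditions defining $\Lambda$ have no solution on $\partial O$. Also $\partial a/\partial\delta_1=\operatorname{adj}(\Delta-S)_{11}>0$ on $\overline O$. Therefore

$$
\Lambda^\circ=\{(z,\delta)\in O:\ a=0,\ \varphi>0,\ \psi>0\}
$$

is a smooth hypersurface in $U$, cooriented by $a$. It is closed in $U$, because its other limit points satisfy $\varphi\psi=0$. It stays away from $z=\pm1$. The intersection number of the graph of a reduced profile with $\Lambda^\circ$ is thus a homotopy invariant.

It remains to find a loop with nonzero intersection number. Consider the unperturbed plant at $z=\frac12$. If all $v_i$, $i<k$, are slightly below $1/(k-1)$, then $\varphi,\psi>0$. If they are all large, then $\varphi<0<\psi$. The two sides of $\{\prod_i\delta_i=1\}$ in the positive orthant are connected. Hence some loop in $U_{1/2}$ crosses this hypersurface exactly at these two points, transversally. For all sufficiently close plants, this loop stays in $U_{1/2}$ and has intersection number $\pm1$ with $\Lambda^\circ$. Inserting its powers gives infinitely many classes. Lemma 5 and Theorem 1 complete the proof. ∎

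## Appendix E. Proof of Theorem 5

*(a) Only one factor in (5) contains rows.* Fix a small real $z\ne0$ at which every block $P_{ij}\not\equiv0$ is nonzero. Then $f=\det(I-zA)\det\Psi$, where $\Psi=D-KP(z)$.

Suppose row $a$ of agent $i$ and row $b$ of agent $j$ lie in different factors. For any input indices $a'$ of agent $i$ and $b'$ of agent $j$, we then have

$$
0\equiv\frac{\partial^2\log|\det\Psi|}{\partial D_{aa'}\,\partial D_{bb'}}=-(\Psi^{-1})_{a'b}\,(\Psi^{-1})_{b'a}.
$$

If $i=j$, the choice $a'=b$, $b'=a$ gives a contradiction at $\Psi=I$. So all rows of one agent lie in one factor. If $i\ne j$, the identity consequently holds for all their rows $a$ and $b$. The entries are rational functions, so one of the blocks $(\Psi^{-1})_{ij}$ and $(\Psi^{-1})_{ji}$ vanishes identically.

Take a shortest path $j=i_0\to\cdots\to i_q=i$. Set $D=I$, and let $K$ be supported on agents $i_1,\dots,i_q$. The term of degree $q$ in the power series of $(\Psi^{-1})_{ij}$ is

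$$
K_{i_q}P_{i_qi_{q-1}}\cdots K_{i_1}P_{i_1i_0},
$$

which is nonzero for suitable gains. The other block is nonzero for the same reason. This contradiction proves (a).

*(b) Passing the stabilizing role between neighbors.* By (a), any single row can be the selected row in Lemma 1. By Lemma 2, the column $g(z,\omega(z))$ has no zero when $\omega\notin\mathcal E_c\cup\mathcal E_r$. Lemma 3 therefore gives an open dense set $\mathcal D\subseteq\mathcal P_h$ with the following property. For each agent $i$, every policy in $\mathcal D$ can be moved into $\mathcal S_{n+mh}$ by changing agent $i$ alone.

Perturb the two given policies slightly, to $\mathsf K$ and $\mathsf K'$, so that all $2^N$ mixtures of their local policies lie in $\mathcal D$. This is possible because each mixing map $\mathcal P_h^2\to\mathcal P_h$ is a linear surjection. As $\mathcal S_h$ is open, the two perturbations take at most $2N$ stabilizing single-agent steps.

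Choose a walk $i_1,\dots,i_q$ in $\mathcal G$ that visits every agent, with $q\le2N-1$. For each $s$, take the mixture in which agents $i_1,\dots,i_s$ follow $\mathsf K'$ and the others follow $\mathsf K$. Change agent $i_s$ to obtain a stabilizing policy $\mathsf K^s$. Then $\mathsf K^s$ and $\mathsf K^{s+1}$ differ only in the neighbors $i_s$ and $i_{s+1}$. The first and last steps of the chain $\mathsf K,\mathsf K^1,\dots,\mathsf K^q,\mathsf K'$ each change one agent. This chain has at most $2N$ steps, for a total of at most $4N$. ∎
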